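# Testing Bayes Optimality: Interpolation Decides Which Models Can Be Checked

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model is Bayes optimal for a distribution if its minimum risk equals the Bayes risk. We determine which models admit a test of this property that is consistent for every distribution. In binary classification and bounded least-squares regression, such a test exists if and only if the model is Bayes optimal for every distribution whose samples it can interpolate. A corresponding criterion holds for every continuous loss on compact spaces. When the criterion holds, an explicit test has finite-sample level and exponentially decaying probability of missing each alternative. When it fails, no test is consistent even pointwise. For every model, we also identify the part of the excess risk that data can certify. As applications, lossless feature selection has no universally consistent test, even in classification with a known uniform design and a continuous regression function. Monotone and convex classifiers on $\mathbb R^d$ can be tested exactly when $d\le2$.

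## 1 Introduction

Removing features or imposing structure makes a predictor cheaper to train, store and interpret. Such a restriction costs no accuracy when the restricted model still reaches the Bayes risk. Deciding from data whether this is so is a basic step in model selection.

For parametric regression, consistent specification tests are classical (Bierens, 1990). For nested Glivenko–Cantelli models, the difference of the minimum empirical risks can be compared with a vanishing threshold (Hajiani and Seyfe, 2024). Many natural models are too large for these arguments. Examples include all functions of a subset of the features, additive functions, and monotone or convex classifiers.

The first example is known as *lossless feature selection*. Devroye et al. (2018) and Györfi et al. (2025) construct nearest-neighbor tests for it, and Györfi et al. (2023) study lossless transformations more generally. The nearest-neighbor tests are proved consistent under regularity conditions on the distribution. This leaves open whether some test is consistent for all distributions, as some learning rules are. Bayes risk estimates can converge arbitrarily slowly (Antos et al., 1999), but a test need not estimate either risk, so this does not decide the matter.

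There are general topological criteria for consistent testing (Le Cam and Schwartz, 1960; Dembo and Peres, 1994). They concern sets of probability measures and do not identify the models that satisfy them. Several specific obstructions are also known. Conditional independence has no nontrivial test with finite-sample level (Shah and Peters, 2020) and no consistent finite-precision test (Boeken et al., 2026). Closest to our work, Müller et al. (2025) show that a model that interpolates sufficiently large samples admits no nontrivial distribution-free lower confidence bound on its minimum risk.

We ask for an exact answer: *for which models can Bayes optimality be tested without assumptions on the distribution?* Our contributions are as follows.

1. For every model, we identify the *certifiable excess risk*. An explicit lower confidence bound converges to it, and no valid lower confidence bound on the excess risk can do better (Section 4).
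2. We give a necessary and sufficient condition for a universally consistent test. Weak pointwise consistency turns out to be as demanding as strong consistency with finite-sample level (Sections 5 and 6).
3. We answer the question on lossless feature selection negatively, characterize the transformations whose losslessness can be tested, and find a dimension threshold for shape constraints (Section 7).

Several of our tools have earlier sources. Thresholding the empirical gain from a nested expansion is the technique of Hajiani and Seyfe (2024). The gain from post-processing a predictor is used in calibration (Błasiok et al., 2023; Gopalan et al., 2023). One-sided inference for semicontinuous functionals goes back to Donoho (1988), and Lemma 6 is a closure argument of the kind used for Young measures (Balder, 1984). The lower bounds use resampling from a large finite sample (Barber, 2020; Müller et al., 2025) and diagonal constructions in the style of Devroye and Lugosi (2002).

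Sections 2 and 3 give notation and definitions. Section 4 constructs the test, Sections 5 and 6 give the characterization, and Section 7 applies it. Section 8 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

The feature space $\mathcal X$ is a standard Borel space. We fix a compact metric generating its Borel sets, which is always possible. The label space $\mathcal Y$ and the prediction space $(\mathcal A,\rho)$ are compact metric spaces. The loss $\ell:\mathcal A\times\mathcal Y\to[0,1]$ is continuous. The two main cases are:

- *classification*, with $\mathcal A=\mathcal Y=\{0,1\}$ and the 0–1 loss;
- *regression*, with $\mathcal A=\mathcal Y=[0,1]$ and the squared loss.

We observe independent pairs $(X_i,Y_i)$ with law $P$ and $X$-marginal $\mu$. We write $Pf=\int f\,dP$, and $P^n$ for the product measure. A *model* $\mathcal H$ is a nonempty set of Borel maps $\mathcal X\to\mathcal A$. Let $R_P(h)=\mathbb E\,\ell(h(X),Y)$, and let $R_P^*$ be its infimum over all Borel maps. The *excess risk* of the model is
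$$\Delta(P)=\inf_{h\in\mathcal H}R_P(h)-R_P^* .$$

For $x\in\mathcal X^k$ and $a\in\mathcal A^k$, put
$$D_k(x,a)=\inf_{h\in\mathcal H}\max_{i\le k}\rho(h(x_i),a_i).$$
This function is bounded and 1-Lipschitz in $a$. Our only assumption on $\mathcal H$ is that every $D_k$ is universally measurable. This holds for Borel-parametrized models. It also holds in Section 7, where $D_k$ depends on $x$ only through finitely many Borel relations among the points.

A *test* is a sequence of universally measurable maps $\varphi_n:(\mathcal X\times\mathcal Y)^n\to[0,1]$, giving the probability of rejecting the hypothesis $\Delta(P)=0$. We use two standard facts.

- **Bounded differences** (McDiarmid, 1989). If changing one of $n$ independent observations changes $F$ by at most $2/n$, then each of the events $F-\mathbb EF\ge t$ and $F-\mathbb EF\le-t$ has probability at most $e^{-nt^2/2}$.
- **Strong law** (Hoeffding, 1961). If $\mu_n$ is the empirical law of $X_1,\dots,X_n$ and $e:\mathcal X^k\to\mathbb R$ is bounded and measurable, then $\mu_n^ke\to\mu^ke$ almost surely. This is the strong law for U-statistics, since tuples with repeated indices have total weight $O(1/n)$.

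## 3 Concepts and Definitions

**Definition 1 (Testable Model).** The model $\mathcal H$ is *testable* if some test satisfies $P^n\varphi_n\to0$ whenever $\Delta(P)=0$, and $P^n\varphi_n\to1$ whenever $\Delta(P)>0$.

On a finite sample, a large model can imitate predictions that none of its members makes on the population. These predictions may even be random given $X$.

**Definition 2 (Interpolable Law).** A law $\nu$ on $\mathcal X\times\mathcal A$ is *interpolable* if $\nu^kD_k=0$ for every $k$. We write $\mathcal Q(P)$ for the set of laws of triples $(X,A,Y)$ such that $(X,Y)\sim P$ and the law of $(X,A)$ is interpolable.

Given a law $Q$ of $(X,A,Y)$, let $\nu$ be the law of $(X,A)$. Let $\kappa(\cdot\mid w)$ be the conditional law of $Y$ given $(X,A)=w$. For $w=(x,a)$, set
$$L(b\mid w)=\int\ell(b,y)\,\kappa(dy\mid w),\qquad s(w)=L(a\mid w)-\min_{b\in\mathcal A}L(b\mid w).$$
The *regret* $\operatorname{Reg}(Q)=\nu s$ is the risk that can be saved by revising the prediction after seeing both $X$ and $A$.

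**Definition 3 (Certifiable Excess Risk).**
$$\tau(P)=\inf_{Q\in\mathcal Q(P)}\operatorname{Reg}(Q).$$

**Corollary 4.** *Always $0\le\tau(P)\le\Delta(P)$. If the loss class of $\mathcal H$ is Glivenko–Cantelli for $P$, then $\tau(P)=\Delta(P)$.*

*Proof.* For $h\in\mathcal H$, the law of $(X,h(X),Y)$ belongs to $\mathcal Q(P)$ and has regret $R_P(h)-R_P^*$. This proves the first claim.

For a sample from any $Q\in\mathcal Q(P)$, interpolability gives
$$\inf_{h\in\mathcal H}\frac1n\sum_i\ell(h(X_i),Y_i)\le\frac1n\sum_i\ell(A_i,Y_i)\quad\text{almost surely}.$$
In the Glivenko–Cantelli case, the left side converges in probability to $\inf_{\mathcal H}R_P$ (see, e.g., Hajiani and Seyfe, 2024, Theorem A.1). The Bayes risk given $(X,A)$ is at most $R_P^*$. Hence $\inf_{\mathcal H}R_P\le\mathbb E\,\ell(A,Y)\le\operatorname{Reg}(Q)+R_P^*$. ∎

The next section shows that $\tau$ can be estimated for every model.

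## 4 Testing with Nested Expansions

### 4.1 Properties of the Certifiable Excess Risk

A *revision* consists of a finite set $B\subset\mathcal A$ and continuous functions $\pi_b:\mathcal X\times\mathcal A\to[0,1]$, $b\in B$, that sum to one. It replaces the prediction $a$ at $x$ by $b$ with probability $\pi_b(x,a)$. Its *gain* is the continuous function
$$g(x,a,y)=\ell(a,y)-\sum_{b\in B}\pi_b(x,a)\,\ell(b,y)\in[-1,1].$$
By separability, we can fix gains $g_1,g_2,\dots$ that are dense among all gains in the supremum norm. Put $g_0=0$. This sequence depends on neither $\mathcal H$ nor $P$.

**Lemma 5.** *For every $Q$, $\operatorname{Reg}(Q)=\sup_{j\ge0}Qg_j$.*

*Proof.* Every gain satisfies $Qg\le\operatorname{Reg}(Q)$, because $\sum_b\pi_b(w)L(b\mid w)\ge\min_bL(b\mid w)$.

Conversely, fix $\varepsilon>0$. By uniform continuity of $\ell$, there are a finite set $B$ and a Borel map $f:\mathcal X\times\mathcal A\to B$ with $L(f(w)\mid w)\le\min_bL(b\mid w)+\varepsilon$ for all $w$. Approximate the indicator vector of $f$ in $L^1(\nu)$ by continuous maps into $\mathbb R^B$, and project these onto the simplex. The expected gains of the resulting revisions converge to a number at least $\operatorname{Reg}(Q)-\varepsilon$. ∎

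Interpolability need not survive weak limits, since $D_k$ can be discontinuous in $x$. It does survive the limits that we need.

**Lemma 6.** *For each $\mu$ there is a countable family $\mathcal E_\mu$ of bounded universally measurable functions, each defined on some $\mathcal X^k$, with the following property. Suppose that interpolable laws $\nu_i$ with $X$-marginals $\mu_i$ converge weakly to a law $\nu$ with $X$-marginal $\mu$. If $\mu_i^ke\to\mu^ke$ for every $e\in\mathcal E_\mu$, then $\nu$ is interpolable.*

*Proof.* Fix $k$ and a rational $\varepsilon>0$. Cover $\mathcal A^k$ by open $\varepsilon$-balls in the maximum metric, with centers $a^1,\dots,a^J$. Take a subordinate continuous partition of unity $\chi_1,\dots,\chi_J$. Choose continuous functions $F_j$ on $\mathcal X^k$ with $\mu^k|D_k(\cdot,a^j)-F_j|\le\varepsilon/J$, and define
$$F(x,a)=\sum_j\chi_j(a)F_j(x),\qquad e(x)=\varepsilon+\sum_j|D_k(x,a^j)-F_j(x)| .$$
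Then $F$ is continuous, $|D_k(x,a)-F(x,a)|\le e(x)$, and $\mu^ke\le2\varepsilon$. Let $\mathcal E_\mu$ collect these functions $e$. Since $\nu_i^kD_k=0$,
$$\nu^kD_k\le\nu^kF+2\varepsilon=\lim_i\nu_i^kF+2\varepsilon\le\lim_i\mu_i^ke+2\varepsilon\le4\varepsilon .$$
Now let $\varepsilon\to0$. ∎

**Corollary 7.** *The set $\mathcal Q(P)$ is weakly compact, and the infimum defining $\tau(P)$ is attained.*

*Proof.* Lemma 6 with $\mu_i=\mu$ shows that $\mathcal Q(P)$ is a closed set of laws on a compact metric space. By Lemma 5, the regret is lower semicontinuous. ∎

### 4.2 PAC Bounds on the Expansion Statistic

Each $h\in\mathcal H$ generates a nested family of finite models, whose $m$-th member consists of $h$ and its first $m$ revisions. We measure how much this expansion lowers the minimum empirical risk. We then choose the member of $\mathcal H$ that benefits least:
$$T_{n,m}=\inf_{h\in\mathcal H}\ \max_{0\le j\le m}\ \frac1n\sum_{i=1}^ng_j(X_i,h(X_i),Y_i),\qquad T_n=T_{n,n}.$$
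Because revisions depend on $h(x)$, they can keep the predictions of $h$ where it overfits and correct them elsewhere.

These statistics are universally measurable. Indeed, write the maximum as a continuous function $\Psi$ of $a=(h(X_i))_{i\le n}$. Then $T_{n,m}=\sup_{M\in\mathbb N}\inf_a\{\Psi(a)+MD_n(X_{1:n},a)\}$, with $a$ ranging over a countable dense subset of $\mathcal A^n$.

**Theorem 8.** *For every model, every $P$ and every $t>0$:*

1. *For all $n$, $\ \mathbb P\{T_n>\tau(P)+t\}\le ne^{-nt^2/2}$.*
2. *For all sufficiently large $n$, $\ \mathbb P\{T_n<\tau(P)-t\}\le e^{-nt^2/8}$.*

*In particular, $T_n\to\tau(P)$ almost surely.*

*Proof.* See Appendix A. ∎

Fix $\delta\in(0,1)$, and define the *expansion test* by
$$\varphi_n^*=\mathbb I\{T_n>\gamma_n\},\qquad\gamma_n=\sqrt{\frac2n\log\frac{n^2(n+1)}{\delta}} .$$
Part 1 of Theorem 8 gives
$$\mathbb P\{T_n-\gamma_n>\tau(P)\}\le\frac{\delta}{n(n+1)}.\tag{1}$$
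So, with probability at least $1-\delta$, we have $T_n-\gamma_n\le\tau(P)\le\Delta(P)$ for all $n$ simultaneously.

### 4.3 Optimality of the Expansion Statistic

No other procedure can certify more than $\tau$.

**Theorem 9.** *Fix $n$ and $\delta$.*

1. *If a statistic $B_n$ satisfies $P^n\{B_n>\Delta(P)\}\le\delta$ for all $P$, then $P^n\{B_n>\tau(P)\}\le\delta$ for all $P$.*
2. *If $P^n\varphi_n\le\delta$ whenever $\Delta(P)=0$, then $P^n\varphi_n\le\delta$ whenever $\tau(P)=0$.*

*Proof.* See Appendix B. ∎

Thus the expansion test is consistent against every distribution at which any test with finite-sample level has nontrivial power.

## 5 Characterization of Testable Models

Theorem 9 does not restrict tests that are only pointwise consistent, since these need not have a nontrivial level at any sample size. Our main result shows that this freedom makes no further model testable.

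**Theorem 10.** *The following are equivalent.*

1. *For every $P$, $\tau(P)=0$ implies $\Delta(P)=0$.*
2. *For every $P$, the expansion test almost surely errs only finitely often. If $\Delta(P)=0$, it ever rejects with probability at most $\delta$. If $\Delta(P)>0$, its acceptance probability decays exponentially in $n$.*
3. *The model is testable.*
4. *There are numbers $\alpha<\beta$ and a test such that $\limsup_nP^n\varphi_n\le\alpha$ whenever $\Delta(P)=0$, and $\limsup_nP^n\varphi_n\ge\beta$ whenever $\Delta(P)>0$.*

*Proof.* See Appendix B. ∎

The theorem also determines when the simplest Bayes optimal model in a nested family can be found. For $\mathcal H_1\subseteq\mathcal H_2\subseteq\cdots$, let $K(P)$ be the first index with zero excess risk, or $\infty$ if there is none.

**Corollary 11 (Order Selection).** *There is an estimator that converges in probability to $K(P)$ for every $P$ if and only if every $\mathcal H_k$ satisfies condition 1. In that case, there is one that converges almost surely and ever exceeds $K(P)$ with probability at most $\delta$.*

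*Proof.* If $\hat K_n$ is consistent, then $\mathbb I\{\hat K_n>k\}$ is a consistent test for $\mathcal H_k$.

Conversely, let $\hat K_n$ be the first $k\le n$ accepted by its expansion test, or $n$ if there is none. Almost surely, each fixed $k<K(P)$ is eventually rejected. If $K(P)$ is finite, it is eventually accepted, and $\hat K_n>K(P)$ requires its rejection. ∎

## 6 The Criterion in Classification and Regression

In classification and regression we have $\mathcal A=\mathcal Y$. We say that $\mathcal H$ *interpolates* $P$ if $P$ itself is interpolable. Equivalently, the minimum empirical risk is almost surely zero at every sample size.

**Corollary 12 (Interpolation Criterion).** *In classification and regression, $\mathcal H$ is testable if and only if $\Delta(P)=0$ for every $P$ that $\mathcal H$ interpolates. In classification, it suffices to check the laws with $Y=f(X)$ for a Borel function $f$.*

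*Proof.* If $\mathcal H$ interpolates $P$, then the law of $(X,Y,Y)$ belongs to $\mathcal Q(P)$ and has zero regret. So $\tau(P)=0$, and necessity follows from Theorem 10.

For sufficiency, suppose $\tau(P)=0$. By Corollary 7, some $Q\in\mathcal Q(P)$ has zero regret. Let $\nu$ be its $(X,A)$-marginal.

In regression, zero regret means $\mathbb E[Y\mid X,A]=A$. So $\nu$ and $P$ have the same $X$-marginal and the same regression function. Hence $\Delta(P)=\Delta(\nu)=0$.

In classification, consider the conditional law $\nu(\cdot\mid x)$ of $A$. For almost every $x$, either it charges both labels, or it charges one label, which is then a Bayes label by zero regret. So $P$ has a Bayes classifier $f$ with $\nu(f(x)\mid x)>0$ almost everywhere. The law of $(X,f(X))$ is absolutely continuous with respect to $\nu$, and is therefore interpolable. The hypothesis gives $\inf_{h}\mu\{h\ne f\}=0$, so $\Delta(P)=0$. ∎

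For example, the additive regression model on $[0,1]^2$ is not testable. Take $X$ uniform and $Y=X^{(1)}X^{(2)}$. Functions of the first coordinate interpolate the samples. However, $\Delta(P)>0$, because the component $(x^{(1)}-\frac12)(x^{(2)}-\frac12)$ of the regression function is orthogonal to every additive function.

## 7 Applications

### 7.1 Lossless Feature Selection

Let $\psi$ be a Borel map from $\mathcal X$ to a standard Borel space. Let $\mathcal H_\psi$ consist of all Borel functions of $Z=\psi(X)$. The map $\psi$ is *lossless* for $P$ if this model has $\Delta(P)=0$. Define
$$\Lambda=\min_b\mathbb E[\ell(b,Y)\mid Z]-\min_b\mathbb E[\ell(b,Y)\mid X],$$
so that $\Delta(P)=\mathbb E\Lambda$.

**Corollary 13.** *For the model $\mathcal H_\psi$,*
$$\tau(P)=\mathbb E\big[\Lambda\,\mathbb I\{Z\text{ is an atom of the law of }Z\}\big].$$
*In classification and regression, $\mathcal H_\psi$ is testable if and only if at most countably many fibers of $\psi$ contain more than one point.*

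*Proof.* Independent copies of $Z$ almost surely coincide only at atoms. So the law of $(X,A)$ is interpolable exactly when $A$ is almost surely constant on each event $\{Z=z\}$ of positive probability. On such an event, the best constant contributes $\mathbb E[\Lambda\,\mathbb I\{Z=z\}]$ to the regret. Elsewhere, a Bayes predictor based on $X$ contributes zero. This proves the formula.

We now use three facts from Kechris (1995). An injective Borel map has a Borel image and a Borel inverse. An uncountable analytic set carries a nonatomic probability measure. A probability measure carried by the image of a Borel set under a Borel map lifts to that set.

Suppose that only countably many fibers are nontrivial. Off these fibers, $X$ is a Borel function of $Z$. So $\Lambda=0$ almost surely off the atoms, and $\tau=\Delta$.

Otherwise, a countable family of Borel sets separating the points of $\mathcal X$ contains a set $B$ for which $\psi(B)\cap\psi(B^c)$ is uncountable. Take a nonatomic law on this analytic set, and lift it to $B$ and to $B^c$. Let $\mu$ be the average of the two lifts, and put $Y=\mathbb I\{X\in B\}$. Then $Y$ is a fair coin independent of $Z$, and $R_P^*=0$. Hence $\tau(P)=0<\Delta(P)$. ∎

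In particular, for $\mathcal X=[0,1]^d$, losslessness cannot be tested for any nonempty proper subset of the coordinates. The proof of Theorem 10 uses purely atomic designs to defeat a test. For feature selection, the failure persists under regular designs.

**Theorem 14.** *Let $\mathcal X=[0,1]^d$ with $d\ge2$, let $Y\in\{0,1\}$, and fix $\theta\in(0,\frac12)$. Consider either of these families of laws.*

- *(a) Classification or regression. The density of $(X,Y)$ with respect to the uniform law is continuous, is $C^\infty$ on the open cube, and lies in $[1-\theta,1+\theta]$.*
- *(b) Classification. The design $X$ is uniform, and $\mathbb P\{Y=1\mid X=x\}$ is continuous.*

*Suppose that $\limsup_nP^n\varphi_n\ge\beta$ at every law in the family for which deleting $X^{(2)}$ increases the Bayes risk. Then $\limsup_nP^n\varphi_n\ge\beta$ also at some law in the family for which $X^{(1)}$ alone is lossless. In (a), this law can be chosen so that $Y$ and $X$ are conditionally independent given $X^{(1)}$.*

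*Proof.* See Appendix C. ∎

Insofar as it concerns conditional independence, part (a) is close to Shah and Peters (2020) and Boeken et al. (2026), and we claim no priority for that special case.

Part (b) has no analogue in regression. There, a set $S$ is lossless exactly when $\mathbb E[Y(f(X)-\mathbb E[f(X)\mid X_S])]=0$ for all $f$ in a countable dense set of bounded functions. With a known design, these are means of known bounded variables, and a union bound as in (1) gives a consistent test.

**Corollary 15.** *For $d\ge2$, no rule selects a lossless feature set of minimum size with probability tending to one at every law in family (a).*

*Proof.* Given such a rule, reject when the selected set contains $X^{(2)}$. Theorem 14 applies with $\beta=1$. At the resulting law, the density is positive and the regression function depends only on $X^{(1)}$. By Fubini's theorem, if a set omitting $X^{(1)}$ is lossless, then a constant predictor is Bayes optimal. So the unique smallest lossless set is $\emptyset$ or $\{X^{(1)}\}$. The rejection probability must then tend to zero, a contradiction. ∎

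### 7.2 Shape Constraints

Order $\mathbb R^d$ coordinatewise.

**Theorem 16.** *Each of the following models on $\mathbb R^d$ is testable if and only if $d\le2$:*

1. *nondecreasing Borel classifiers;*
2. *indicators of convex Borel sets;*
3. *nondecreasing Borel regression functions with values in $[0,1]$.*

*Proof.* See Appendix C. ∎

In the plane, these models fit arbitrary labels on an antidiagonal or on a circle, so they are not Glivenko–Cantelli for all distributions. Testability is therefore strictly weaker than uniform convergence. The hard designs for $d\ge3$ are singular with respect to Lebesgue measure.

## 8 Conclusion

We characterized the models whose Bayes optimality can be tested for every distribution. Data can certify exactly the amount $\tau(P)$ of the excess risk, and a consistent test exists precisely when $\tau$ and $\Delta$ have the same zeros. In that case the expansion test succeeds. Lossless feature selection fails this criterion, while monotone and convex models in the plane satisfy it.

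The results concern bounded losses and comparison with the Bayes risk. They do not cover comparison with an arbitrary larger model. We make no claim about the cost of computing $T_n$, and the sample size needed to detect an alternative depends on that alternative.

## Appendix A. Proof of Theorem 8

Write $\tau=\tau(P)$.

**Part 1.** Take $Q\in\mathcal Q(P)$ with regret $\tau$, and realize the observations as part of an independent sample $(X_i,A_i,Y_i)$ from $Q$. Almost surely, $(A_i)_{i\le n}$ is a limit of vectors $(h(X_i))_{i\le n}$ with $h\in\mathcal H$. Since the gains are continuous,
$$T_n\le\max_{0\le j\le n}\frac1n\sum_{i=1}^ng_j(X_i,A_i,Y_i).$$
The term $j=0$ is zero. By Lemma 5, each other term is an average of independent $[-1,1]$-valued variables with mean at most $\tau$. Bounded differences and a union bound give the claim.

**Part 2.** By Lemma 5, the open sets $\{Q:Qg_j>\tau-t/4\}$, $j\ge0$, cover $\mathcal Q(P)$. By compactness, there is an $m$ such that
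$$\max_{j\le m}Qg_j>\tau-t/4\qquad\text{for all }Q\in\mathcal Q(P).\tag{2}$$

With probability one, the empirical law of $(X,Y)$ converges weakly to $P$, and $\mu_n^ke\to\mu^ke$ for all $e\in\mathcal E_\mu$. Fix a sample path with these properties. Choose $h_n\in\mathcal H$ within $1/n$ of the infimum defining $T_{n,m}$. Let $Q_n$ be the empirical law of $(X_i,h_n(X_i),Y_i)_{i\le n}$. Its $(X,A)$-marginal is interpolable, because it is carried by the graph of $h_n$.

Pass to a subsequence along which $T_{n,m}$ tends to its lower limit and $Q_n$ converges weakly to some $Q$. Lemma 6 gives $Q\in\mathcal Q(P)$. By (2),
$$\liminf_nT_{n,m}=\max_{j\le m}Qg_j>\tau-t/4 .$$

Since $T_{n,m}\ge0$, Fatou's lemma gives $\mathbb ET_{n,m}\ge\tau-t/2$ for large $n$. Changing one observation changes $T_{n,m}$ by at most $2/n$, and $T_n\ge T_{n,m}$ for $n\ge m$. Hence, for large $n$,
$$\mathbb P\{T_n<\tau-t\}\le\mathbb P\{T_{n,m}\le\mathbb ET_{n,m}-t/2\}\le e^{-nt^2/8}.$$
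Almost sure convergence follows from both parts and the Borel–Cantelli lemma. ∎

## Appendix B. Proof of Theorems 9 and 10

Fix $P$ and a law $Q\in\mathcal Q(P)$ with regret $\tau(P)$. Let $\nu,\kappa,L,s$ be as in Section 3. For $w=(x,a)$ and $\mathbf w=(w_1,\dots,w_N)$, define laws on $\mathcal X\times\mathcal Y$ by
$$P_w=\delta_x\otimes\kappa(\cdot\mid w),\qquad P_{\mathbf w}=\frac1N\sum_{i=1}^NP_{w_i}.$$
Then $\int P_w\,d\nu(w)=P$.

**Lemma B.1.** *Let $w_i=(x_i,a_i)$ be a finite or infinite sequence such that $D_k$ vanishes on every initial segment. For any probability weights $p_i$,*
$$\Delta\Big(\sum_ip_iP_{w_i}\Big)\le\sum_ip_i\,s(w_i).$$

*Proof.* A predictor $h$ has risk $\sum_ip_iL(h(x_i)\mid w_i)$. So the Bayes risk is at least $\sum_ip_i\min_bL(b\mid w_i)$. Members of $\mathcal H$ approximate $a_1,\dots,a_k$ at $x_1,\dots,x_k$ arbitrarily well. Hence the minimum risk of $\mathcal H$ is at most $\sum_{i\le k}p_iL(a_i\mid w_i)+\sum_{i>k}p_i$. Let $k$ increase and subtract. ∎

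**Lemma B.2.** *Let $0<\varepsilon\le1$, and let $M$ be a measure on $\mathcal X\times\mathcal Y$ of mass $1-\varepsilon$. For every $\varphi_n$,*
$$\Big|\int(M+\varepsilon P_{\mathbf w})^n\varphi_n\,d\nu^N(\mathbf w)-(M+\varepsilon P)^n\varphi_n\Big|\le\frac{n^2}{N}.$$

*Proof.* Draw $\mathbf w\sim\nu^N$ and independent uniform indices $J_1,\dots,J_n\in\{1,\dots,N\}$. Given these, draw the observations independently, the $i$-th from $M+\varepsilon P_{w_{J_i}}$. The rejection probability is the integral above. Conditionally on the indices being distinct, the $w_{J_i}$ are independent with law $\nu$, so the sample has law $(M+\varepsilon P)^n$. A collision has probability at most $n^2/N$. ∎

### Proof of Theorem 9

By Lemma B.1, $\Delta(P_{\mathbf w})\le N^{-1}\sum_is(w_i)$ for $\nu^N$-almost every $\mathbf w$. The right side converges in probability to $\tau(P)$. For $t>0$, Lemma B.2 with $\varepsilon=1$ gives
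$$P^n\{B_n>\tau(P)+t\}\le\delta+\nu^N\{\Delta(P_{\mathbf w})>\tau(P)+t\}+n^2/N .$$
Letting $N\to\infty$ and then $t\to0$ proves part 1.

If $\tau(P)=0$, then $s=0$ almost surely, so $\Delta(P_{\mathbf w})=0$ almost surely. Lemma B.2 gives $P^n\varphi_n\le\delta+n^2/N$ for every $N$, which proves part 2. ∎

### Proof of Theorem 10

Assume condition 1. If $\Delta(P)=0$, then $\tau(P)=0$, and by (1) the rejection probabilities sum to at most $\delta$. If $\Delta(P)>0$, then $\tau(P)>0$. Since $\gamma_n\to0$, Theorem 8 with $t=\tau(P)/2$ bounds the acceptance probability by $e^{-n\tau(P)^2/32}$ for large $n$. The Borel–Cantelli lemma now gives condition 2. The implications $2\Rightarrow3\Rightarrow4$ are immediate.

Now suppose that condition 1 fails, so $\tau(P)=0<\Delta(P)$ for some $P$. Consider a test whose rejection probability has upper limit at least $\beta$ at every law with positive excess risk. We construct a law with zero excess risk at which the same holds. This rules out condition 4.

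**Step 1: a small component of $P$ keeps the excess risk positive.** Suppose $\mu\{x\}>0$. Since $\nu^2D_2=0$, the conditional law of $A$ given $X=x$ is a point mass at some $a(x)$. It follows that $\kappa(\cdot\mid x,a(x))=P(\cdot\mid x)$. Define
$$G=\{(x,a):\ s(x,a)=0,\ \text{and }a=a(x)\text{ if }\mu\{x\}>0\}.$$
This is a Borel set with $\nu(G)=1$.

Let $M$ be a finite nonnegative combination of laws $P_w$ with $w\in G$, of total mass $1-\varepsilon<1$. The conditional laws of $Y$ given $X=x$ under $M+\varepsilon P$ and under $P$ can be taken to agree except at finitely many points, each of $\mu$-measure zero. The $X$-marginal of $M+\varepsilon P$ is at least $\varepsilon\mu$. The excess risk of a predictor is the integral of its nonnegative conditional excess risk. Therefore
$$\Delta(M+\varepsilon P)\ge\varepsilon\Delta(P)>0.\tag{3}$$

**Step 2: finite sequences that can be continued.** Choose a Borel set $E\subset G^{\mathbb N}$ of $\nu^{\mathbb N}$-measure one such that $D_k$ vanishes on every initial segment of every sequence in $E$. Call a finite sequence $\mathbf u$ *viable* if $\nu^{\mathbb N}$-almost every continuation of $\mathbf u$ lies in $E$.

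The empty sequence is viable. By Fubini's theorem, if $\mathbf u$ is viable, then so is $(\mathbf u,\mathbf w)$ for $\nu^N$-almost every $\mathbf w$. The terms of a viable sequence lie in $G$, and $D_k$ vanishes on its initial segments.

**Step 3: the induction.** Start with $M_0=0$, $\varepsilon_0=1$, $n_0=0$ and the empty sequence $\mathbf u_0$. Before stage $r$, the sequence $\mathbf u_{r-1}$ is viable. The measure $M_{r-1}$ is a combination of the laws $P_w$ with $w$ in $\mathbf u_{r-1}$, and has mass $1-\varepsilon_{r-1}<1$.

By (3), there is $n_r>n_{r-1}$ with
$$(M_{r-1}+\varepsilon_{r-1}P)^{n_r}\varphi_{n_r}\ge\beta-1/r .$$
Apply Lemma B.2 with $N=2rn_r^2$. It shows that the inequality
$$(M_{r-1}+\varepsilon_{r-1}P_{\mathbf w})^{n_r}\varphi_{n_r}\ge\beta-2/r\tag{4}$$
holds on a set of positive $\nu^N$-measure. Choose $\mathbf w_r$ in this set so that $\mathbf u_r=(\mathbf u_{r-1},\mathbf w_r)$ is viable. Put
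$$\varepsilon_r=\min\Big\{\frac{\varepsilon_{r-1}}2,\frac1{rn_r}\Big\},\qquad M_r=M_{r-1}+(\varepsilon_{r-1}-\varepsilon_r)P_{\mathbf w_r}.$$

**Step 4: the limit.** The measures $M_r$ increase to a probability measure $M_\infty$. By Step 2 and Lemma B.1, $\Delta(M_\infty)=0$.

Both $M_\infty$ and $M_{r-1}+\varepsilon_{r-1}P_{\mathbf w_r}$ are at least $M_r$, so their total variation distance is at most $\varepsilon_r$. The distance between their $n_r$-fold products is at most $n_r\varepsilon_r\le1/r$. By (4),
$$M_\infty^{n_r}\varphi_{n_r}\ge\beta-3/r\qquad\text{for every }r.$$
Hence $\limsup_nM_\infty^n\varphi_n\ge\beta$. ∎

## Appendix C. Proof of Theorems 14 and 16

### Proof of Theorem 14

Write $u=x^{(1)}$, $c=2x^{(2)}-1$ and $\bar y=2y-1$. All densities are with respect to the uniform law on $[0,1]^d\times\{0,1\}$. For $r\ge1$, let $b_r(u)$ be a nonzero $C^\infty$ function with values in $[0,1]$ and compact support in $(2^{-r},2^{1-r})$. Let $t_j(u)=\cos(2\pi ju)$, and let superscripts $\pm$ denote positive and negative parts.

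**The blocks.** For $0<\varepsilon\le\theta/3$, define perturbations supported on the $r$-th strip as follows:
$$\text{(a)}\quad q_r^{\varepsilon,j}=(1+\varepsilon b_rt_jc)(1+\varepsilon b_rt_j\bar y)-1,\qquad q_r^{\varepsilon,\infty}=\tfrac12\varepsilon^2b_r^2\,c\,\bar y;$$
$$\text{(b)}\quad q_r^{\varepsilon,j}=\varepsilon b_r\,\bar y\,(t_j^+c^+-t_j^-c^-),\qquad q_r^{\varepsilon,\infty}=\tfrac1\pi\varepsilon b_r\,c\,\bar y .$$
Every block is continuous, has integral zero, and is bounded in absolute value by $3\varepsilon$. In (a) the blocks are smooth. In (b) they leave the law of $X$ uniform. Consider densities obtained by adding at most one block per strip to the constant $1$. They have three properties.

(i) *If all blocks have finite $j$, then $X^{(1)}$ is lossless.* In (a), the density factorizes given $u$, so $Y$ and $X$ are conditionally independent given $X^{(1)}$. In (b), the classifier $\mathbb I\{t_j(u)>0\}$ is Bayes optimal on the corresponding strip.

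(ii) *If some block has $j=\infty$, then deleting $X^{(2)}$ increases the Bayes risk.* Where $b_r>0$, the design is uniform, and $\mathbb E[2Y-1\mid X]$ equals $c$ times a positive function of $u$. For either loss, the excess risk on this set is bounded below by a positive constant, uniformly over predictors that do not use $c$.

(iii) *As $j\to\infty$ in one block, the rejection probability at each fixed $n$ converges to its value at $j=\infty$.* The functions $t_j$, $t_j^2$ and $t_j^\pm$ converge weak-* in $L^\infty$ to $0$, $1/2$ and $1/\pi$, respectively. So the densities converge weak-*. Their $n$-fold products are uniformly bounded and converge against product functions, whose span is dense in $L^1$. They therefore converge against $\varphi_n$.

**The induction.** Start with $p_0=1$ and $n_0=1$. At stage $r$, put $\varepsilon_r=\theta2^{-r}/(3n_{r-1})$. By (ii) and the hypothesis, there is $n_r>n_{r-1}$ at which the test rejects under $p_{r-1}+q_r^{\varepsilon_r,\infty}$ with probability at least $\beta-1/r$. By (iii), there is a finite $j_r$ for which it rejects under
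$$p_r=p_{r-1}+q_r^{\varepsilon_r,j_r}$$
with probability at least $\beta-2/r$, at the same sample size.

The strips are disjoint, so $p_r$ converges uniformly to a continuous density $p_\infty$ satisfying
$$|p_\infty-1|\le\theta,\qquad\|p_\infty-p_r\|_\infty\le2^{-r}/n_r .$$
The sum of the blocks is locally finite on $\{u>0\}$, so $p_\infty$ is smooth there in case (a). Thus $p_\infty$ belongs to the family, and (i) applies to it. Its rejection probability at sample size $n_r$ is at least $\beta-2/r-2^{-r}$. ∎

### Proof of Theorem 16

We use Corollary 12 throughout.

**Dimension at least three.** It suffices to treat $d=3$, since further coordinates can be set to zero. Let $U$ be uniform on $[0,1]$.

For the monotone models, let $X=(U,-U,V)$ and $Y=1-V$, where $V$ is an independent fair bit. Points with different values of $U$ are incomparable, so samples are almost surely interpolated. Every nondecreasing $h$ satisfies $h(u,-u,0)\le h(u,-u,1)$. Its risk is therefore at least $1/2$ in classification and at least $1/4$ in regression, while $R_P^*=0$.

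For convex sets, let $X=(U,U^2,V)$ and $Y=|V|$, where $V$ is independent and uniform on $\{-1,0,1\}$. Almost surely, the sample points project to distinct points of a parabola. None of them lies in the convex hull of the others, so samples are interpolated. Every convex set misclassifies at least one of the three points above each $(u,u^2)$. Its risk is at least $1/3$, while $R_P^*=0$.

**Classification in dimension at most two.** For $d=1$, both models are VC classes, and Corollary 4 applies. Let $d=2$, and suppose that the model interpolates the law of $(X,f(X))$. We must show that $\inf_h\mu\{h\ne f\}=0$.

Let $\mu_0$ and $\mu_1$ be the restrictions of $\mu$ to $\{f=0\}$ and $\{f=1\}$. Supports refer to the Euclidean topology. The *hull* of a set $F$ means $F+[0,\infty)^2$ in the monotone case, and the convex hull in the convex case. A *violation* consists of finitely many points with $f=1$ and a point $z$ in their hull with $f(z)=0$. By interpolation, violations have $\mu_1^k\otimes\mu_0$-measure zero for every $k$. This has the following consequence.

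> $(*)$ A point of $\operatorname{supp}\mu_0$ cannot lie in the hull of finitely many points of $\operatorname{supp}\mu_1$ in a way that persists under all small perturbations of the points. The same holds for the restrictions of $\mu_0$ and $\mu_1$ to a line, with perturbations along that line.

Delete the null set of points $x\notin\operatorname{supp}\mu_{f(x)}$. We claim that there are countably many lines such that every remaining violation contains a violation on one of these lines that persists under small perturbations along it.

*Monotone case.* A violation contains a pair $x\le z$ with $f(x)=1$ and $f(z)=0$. By $(*)$, the inequality is not strict in both coordinates. So the pair lies on a vertical or horizontal line, and it persists along that line.

Suppose that uncountably many vertical lines carry such pairs. Then two pairs on different lines strictly straddle the same rational height. The lower point of the left pair is strictly below the upper point of the right pair in both coordinates, contradicting $(*)$. Horizontal lines are treated in the same way.

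*Convex case.* Let $C$ be the convex hull of $\operatorname{supp}\mu_1$. An interior point of $C$ is interior to the hull of finitely many points of $\operatorname{supp}\mu_1$, and this persists under small perturbations. By $(*)$, the point $z$ of a remaining violation is therefore not interior to $C$.

Write $z$ as a convex combination, with positive weights, of points of the violation having $f=1$. These points differ from $z$ and lie on a supporting line of $C$ at $z$. So $z$ lies strictly between two of them, which persists along that line.

If $C$ has empty interior, there is at most one such line. Otherwise, choose a nondegenerate segment of $C$ on each such line and join it to a fixed interior point of $C$. The resulting triangles have disjoint nonempty interiors, so there are only countably many lines. This proves the claim.

On each of these lines, delete the points $x$ outside the support of the restriction of $\mu_{f(x)}$ to that line. This removes another null set. By $(*)$, no violation remains.

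Given $\varepsilon>0$, choose a compact set $F$ of remaining points with $f=1$ such that $\mu_1(F^c)\le\varepsilon$. Its hull is closed and contains no remaining point with $f=0$. The indicator of this hull belongs to the model and differs from $f$ on a set of measure at most $\varepsilon$.

**Monotone regression in dimension at most two.** Suppose that the model interpolates $P$, and let $\eta(x)=\mathbb E[Y\mid X=x]$. For two independent observations, $X\le X'$ almost surely implies $Y\le Y'$. Conditioning on $(X,X')$ shows that it also implies $\eta(X)\le\eta(X')$ almost surely.

So nondecreasing classifiers interpolate each labeling $\mathbb I\{\eta>i/J\}$, $1\le i\le J$. By the classification case, they approximate each of these labelings in $L^1(\mu)$. The average of the $J$ labelings is within $1/J$ of $\eta$, and an average of nondecreasing classifiers is a nondecreasing function with values in $[0,1]$. Letting $J\to\infty$ gives $\Delta(P)=0$. ∎
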